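# THE NUMBER OF DENSITY VALUES NEEDED TO BOUND THE TAILS OF A LOG-CONCAVE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

We ask how many values of an unnormalized, everywhere positive density on $\mathbb R^n$ must be known before log-concavity alone gives a nontrivial bound on its tail probability. For differentiable densities, $n^2/2+O(n)$ well-placed values suffice. We show that $(1/2-o(1))n^2$ are necessary for *every* smooth, strongly log-concave density with condition number $o(n^2/\log^2 n)$, even if the points are chosen with full knowledge of the density. This range is sharp up to the logarithm. Sampled points do much worse. When the condition number is bounded, the values along a stationary Gibbs run give, with high probability, no bound for exponentially many sweeps. For independent draws from an elliptical log-concave density with strictly decreasing profile, the threshold is $2^{n/2}$ draws, up to polynomial factors.

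*Key words and phrases.* Certificates, convex interpolation, derivative-free bounds, Markov chain Monte Carlo, tail probability.

## 1. Introduction

Brooks (1998) proposed to judge an MCMC run on a log-concave target by bounding the probability outside the convex hull of the sample path. He gave two constructions. The first uses tangent planes to the log-density. The second avoids derivatives: it starts from the values at $n+2$ points and tilts the resulting planes by an optimization over each face of the hull. He argued that the second is the cheaper, especially in high dimensions.

Those optimizations also consume density values, which raises the question of how few values *any* valid derivative-free bound can use. To state it, call $V:\mathbb R^n\to\mathbb R$ a *target* if $V$ is convex and $e^{-V}$ is integrable. Write $\mu_V$ for the distribution with density proportional to $e^{-V}$. Except in Section 2, we take $n\ge2$.

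DEFINITION 1. Let $V$ be a target and let $S\subset\mathbb R^n$ be finite. An *interpolant* is a target $W$ which agrees with $V$ on $S$. For a bounded Borel set $B$, let
$$P(S,B)=\sup\{\mu_W(B^c): W\text{ is an interpolant}\}.$$
We call $S$ a *certificate* if $\inf_B P(S,B)=0$, and *blind* if $P(S,B)=1$ for every $B$. The least size of a certificate is denoted by $m(V)$.

Thus $P^*(S)=P(S,\operatorname{conv}S)$ is the best bound on the probability outside the hull that follows from log-concavity and the values on $S$. If $S$ is blind, this bound equals 1. If $S$ is a certificate, adding the $n+1$ vertices of a large simplex makes the bound as small as we wish.

Our main result is that
$$m(V)=\left(\tfrac12+o(1)\right)n^2$$
for every smooth, strongly convex $V$ with condition number $o(n^2/\log^2n)$, and that sets smaller than this by a fixed proportion are blind. Finite differences at $n+1$ points cost about $n^2$ values. For such targets, therefore, a derivative-free method can save a factor of two on finite differences, and no more.

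The closest earlier work concerns envelopes. Gilks and Wild (1992) and Gilks (1992) constructed them in one dimension, with and without derivatives. In general dimensions, Larson, Leyffer, Palkar and Wild [(2021), Lemma 5] showed that the values of a convex function at the vertices of a simplex and at one interior point give a finite lower bound at every point of $\mathbb R^n$. Our results show that making the corresponding bound on the density *integrable* usually requires an order of magnitude more points.

Lower bounds of order $n^2$, up to logarithmic factors, have recently been proved for convex optimization from function values [Kerger (2026); Zhang, Zhang, Qi and Lin (2026)] and for sampling with a membership oracle [Vempala (2026)]. These concern an algorithm searching within a specially constructed family of instances. Our bound concerns verification. It applies to each fixed target in a natural class, remains valid when the target is known in advance, and identifies the leading constant. It does not imply those results, nor they it. Certificates for individual functions have been studied for Lipschitz optimization by Bachoc, Cesari and Gerchinovitz (2021).

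Section 2 describes the one-dimensional and tangent-based cases, and Section 3 gives geometric criteria for blindness and certification. Section 4 treats freely chosen points and Section 5 treats points produced by a sampler. The longer proofs are collected in the Appendix.

## 2. One dimension and the tangent-based case

When $n=1$, three points $x_1<x_2<x_3$ form a certificate whenever $V(x_2)$ is smaller than the other two values. The two chords, extended outwards, force every interpolant to grow linearly. With derivatives, two points suffice, so little is lost by doing without them.

In $n$ dimensions, a convex function lies above its tangent planes. The maximum of finitely many such planes grows linearly in all directions exactly when their gradients positively span $\mathbb R^n$. For a differentiable target, $n+1$ gradients can always be chosen to do so.

Random points are nearly as good. For a spherically symmetric target with strictly decreasing density, the gradients at independent draws have independent uniform directions. By Wendel (1962), $N$ of them positively span with probability
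$$1-2^{-(N-1)}\sum_{k=0}^{n-1}\binom{N-1}{k},$$
which tends to 1 if $N\ge(2+\varepsilon)n$. We shall compare the derivative-free counts with these figures of $n+1$ and about $2n$.

## 3. Two derivative-free criteria

Let $S=\{x_1,\dots,x_m\}$. The slopes at $x_j$ which are compatible with the data form the polyhedron
$$C_j=\{g: g\cdot(x_i-x_j)\le V(x_i)-V(x_j)\text{ for all }i\}.$$
Any choice of one slope from each $C_j$ extends to a convex function, as is familiar from convex regression [Boyd and Vandenberghe (2004), Section 6.5.5]. This gives a criterion for blindness.

LEMMA 1. *The set $S$ is blind if*
$$\text{there exist }u\ne0\text{ and }g_j\in C_j\text{ such that }g_j\cdot u\le0\text{ for all }j. \tag{1}$$

PROOF. Let $W$ be the maximum of the constant $\min_SV$ and the functions $V(x_j)+g_j\cdot(x-x_j)$. Then $W$ is convex, agrees with $V$ on $S$ and is nonincreasing in the direction $u$. Hence $\int e^{-W}=\infty$. For $t>0$, the function $W+t\operatorname{dist}(\cdot,\operatorname{conv}S)$ is an interpolant. As $t\downarrow0$, its total mass diverges while its mass on each bounded set remains bounded. □

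For the second criterion, define the chord function on $\operatorname{conv}S$ by
$$\ell(x)=\min\Big\{\sum_i t_iV(x_i): t_i\ge0,\ \sum_it_i=1,\ \sum_it_ix_i=x\Big\}.$$
It agrees with $V$ on $S$ and lies above every interpolant.

DEFINITION 2. A point $z\in S$ *guards* a vector $u$ if, for some $t>0$, the point $z-tu$ is interior to $\operatorname{conv}S$ and $\ell(z-tu)<V(z)$.

The vectors guarded by $z$ form an open convex cone, which can only grow when points are added to $S$.

LEMMA 2. *If every unit vector is guarded by a point of $S$, then $S$ is a certificate.*

The proof, given in the Appendix, extends chords along lines in the manner of Brooks [(1998), Lemma A.1].

## 4. The size of the smallest certificate

### 4.1. An upper bound

A small cluster of $n+1$ points can guard almost a hemisphere of directions, so $n+1$ such clusters give a certificate. We can halve this count by using clusters of dimensions $1,2,\dots,n$.

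THEOREM 1. *If the target $V$ is differentiable, then*
$$m(V)\le \tfrac12(n^2+7n+4).$$
*Every target satisfies $m(V)\le(2n+1)(n+1)$.*

### 4.2. The normal case

For normal targets, a matching lower bound follows by counting coefficients.

PROPOSITION 1. *If $\mu_V$ is normal, every set of fewer than $\frac12(n+1)(n+2)$ points is blind.*

PROOF. Some nonzero polynomial $Q$ of degree at most two vanishes on $S$. Squaring it if it is affine, we may assume that its degree is two. For a suitable real $t$, the Hessian of $W=V+tQ$ is positive semidefinite and singular. If $u$ is a null vector, then $\nabla W\cdot u$ is constant, and we may choose the sign of $u$ to make this constant nonpositive. Thus (1) holds with $g_j=\nabla W(x_j)$. □

### 4.3. General well-conditioned targets

The preceding argument depends on the Hessian being constant. For other targets, $V+tQ$ may lose convexity long before it loses integrability. Nevertheless, the leading term is the same. We use the usual conditioning assumption that
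$$V-\tfrac12|x|^2\text{ is convex and }\nabla V\text{ is }\kappa\text{-Lipschitz}. \tag{2}$$
For example, logistic regression with design matrix $X$ and a standard normal prior satisfies (2) with $\kappa=1+\|X\|^2/4$. The assumption concerns only the true target. The interpolants remain arbitrary, because the diagnostic assumes nothing beyond log-concavity.

THEOREM 2. *For each $\varepsilon\in(0,\frac12)$ there is a $c>0$ with the following property. If $V$ satisfies* (2) *in some affine coordinates and $\sqrt\kappa\le cn/\log n$, then every set of at most $(\frac12-\varepsilon)n^2$ points is blind.*

The proof shows that a set which is not blind must contain many accurate finite-difference rules. We extract about $n^2/2$ of these rules and show that nearly all of them are linearly independent as functionals on $\mathbb R^S$. Combining Theorems 1 and 2 gives the result announced in Section 1.

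COROLLARY 1. *Fix $\varepsilon\in(0,1)$. For any sequence of targets satisfying* (2) *with $\kappa=o(n^2/\log^2n)$, both $m(V)$ and $\min\{|S|:P^*(S)\le\varepsilon\}$ are $(\frac12+o(1))n^2$.*

### 4.4. Ill-conditioned targets

Targets with sharp corners can have much smaller certificates.

THEOREM 3. (i) *For every target, any set of at most $2n+1$ points is blind. There is a target with $m(V)=2n+2$.*

(ii) *There is a target satisfying* (2) *with $\kappa=4n^2+1$ for which $m(V)\le Cn$, where $C$ is an absolute constant.*

By (i), the values on a starting set of $n+2$ points never suffice by themselves. By (ii), the range of $\kappa$ in Theorem 2 is best possible up to the logarithmic factor.

## 5. Certificates from sampler output

### 5.1. Markov chain output

We consider two samplers, each started from $\mu_V$.

(a) For the systematic-scan Gibbs sampler, let $S$ consist of the first $m$ states, one per sweep, and put $\sigma=\kappa^{-1/2}$.

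(b) For the random walk Metropolis sampler with $N(0,\sigma^2I)$ increments, where $\sigma\le\kappa^{-1/2}$, let $S$ consist of the initial state and the first $m-1$ proposals, whether accepted or not.

THEOREM 4. *Suppose that* (2) *holds in the coordinates used by the sampler. In either case, if*
$$\log(2m)\le\frac{n\sigma}{3000\sqrt\kappa},$$
*then $S$ is blind with probability at least $1-e^{-n/2}$.*

For bounded $\kappa$, the Gibbs output is therefore blind for exponentially many sweeps. The Metropolis output, with the customary scaling $\sigma\asymp n^{-1/2}$, is blind for $\exp(c\sqrt n)$ steps.

### 5.2. Independent draws

For elliptical targets we can find the exact exponential rate, which does not depend on the radial profile.

THEOREM 5. *Let $n\ge3$, and suppose that $V(x)=\varphi(|x|)$ in some affine coordinates, where $\varphi$ is convex and strictly increasing on $[0,\infty)$. Let $S$ consist of $N$ independent draws from $\mu_V$.*

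(i) *The probability that $S$ is not blind is at most $10\,n^{3/2}N^22^{-n}$.*

(ii) *If $N\ge n^32^{n/2}$, the probability that $S$ is a certificate tends to 1 as $n\to\infty$, uniformly in $\varphi$.*

The same rate $2^{n/2}$ governs whether uniform points in a ball are in convex position [Bárány and Füredi (1988)]. The factor $2^{-n}$ in (i) is a relative of the volume bound of Elekes (1986), adapted here to take account of the density values.

## 6. Discussion

For a normal target, we may summarize the number of points needed for a tail bound as follows.

| | With gradients | Values only |
|---|---|---|
| Chosen points | $n+1$ | $n^2/2+O(n)$ |
| Independent draws | $(2+o(1))n$ | $2^{n/2+O(\log n)}$ |

These results leave the use of face optimizations in Brooks (1998) intact, since those supply information beyond the sample. They show that, in the settings of Section 5, some such information is indispensable for runs of polynomial length in high dimensions. They also put a floor under its cost.

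There is a consequence for the multivariate adaptive rejection sampler suggested at the end of that paper. All our blindness results are proved by establishing (1), which yields interpolants of arbitrarily large mass and so excludes an integrable envelope. Under the assumptions of Corollary 1, a derivative-free rejection sampler whose envelope rests on log-concavity alone needs $(\frac12-o(1))n^2$ values before it can make its first proposal.

Two limitations should be noted. Theorem 1 counts the points of a certificate and not the work of finding them. Also, a certificate may confine the mass only to a very large set. In particular, Theorem 5(ii) does not assert that the hull of the sample itself has high probability. We do not know whether the constant $\frac12$ in Theorem 1 remains valid without differentiability.

## APPENDIX

**Proofs of theorems.** We write $\Pi_G$ for the orthogonal projection onto a subspace $G$.

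PROOF OF LEMMA 2. Suppose that $z$ guards the unit vector $u$. There are $t,\eta>0$ such that $\ell\le V(z)-\eta$ on a ball about $z-tu$. If $|x|$ is large and $x/|x|$ is near $u$, then $y=z-t(x-z)/|x-z|$ lies in this ball. Since $z$ is between $y$ and $x$, every interpolant satisfies
$$W(x)\ge V(z)+\eta|x-z|/t.$$
By compactness of the sphere, there is an $R$, independent of $W$, such that $W(x)>V(x_1)+1$ for $|x|>R$.

Let $x^*$ minimize $W$. The convex body $A=\{W\le W(x^*)+1\}$ lies in the ball of radius $R$. For $s\ge1$, convexity gives $W\ge W(x^*)+s$ on the boundary of $x^*+s(A-x^*)$. Comparing with the mass of $A$, we obtain, for $s_0\ge1$,
$$\mu_W\{|x|>(2s_0+1)R\}\le e\int_{s_0}^\infty ns^{n-1}e^{-s}\,ds.$$
The right side does not depend on $W$ and tends to zero as $s_0\to\infty$. □

Theorem 1 rests on the following construction.

LEMMA A.1. *Let $V$ be differentiable at an interior point $z$ of $\operatorname{conv}S$. Let $Q$ be a compact subset of a $k$-dimensional subspace $E$, with $\nabla V(z)\cdot u>0$ for all $u\in Q$. Then, after $z$ and $k$ further points are added to $S$, the point $z$ guards all of $Q$.*

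PROOF. Put $g=\nabla V(z)$. The vectors $u/(g\cdot u)$, $u\in Q$, form a bounded subset of $\{a\in E:g\cdot a=1\}$. Enclose them in a simplex in this flat, with vertices $a_1,\dots,a_k$. For small $t>0$, each $z-ta_i$ is interior to $\operatorname{conv}S$ and satisfies $V(z-ta_i)<V(z)$. Once these points and $z$ are added, $z$ guards each $a_i$, and hence every nonzero nonnegative combination of them. □

PROOF OF THEOREM 1. Suppose first that $V$ is differentiable, and let $K=\{V\le\min V+1\}$. Start with the $n+1$ vertices of a simplex containing $K$ in its interior.

Let $Q$ be a compact subset of a $k$-dimensional subspace, with $0\notin\operatorname{conv}Q$. Choose $g$ with $g\cdot u>0$ on $Q$. At a maximizer of $g\cdot x$ over $K$, the gradient of $V$ is a positive multiple of $g$. Lemma A.1 therefore shows that $Q$ can be guarded with $k+1$ additional points.

Now put $H_0=\varnothing$ and
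$$H_k=\{u\in\operatorname{span}(e_1,\dots,e_k):|u|=1,\ u_k\ge0\}.$$
Suppose that $H_{k-1}$ is guarded. Since guarded vectors form an open set, the unguarded part of $H_k$ is compact. For $k=1$ it is contained in $\{e_1\}$. For $k\ge2$ it is contained in
$$\{u_k>0\}\cup\{u_k=0,\ u_{k-1}<0\},$$
which is convex and excludes the origin. Hence $k+1$ further points guard all of $H_k$.

Once $H_n$ is guarded, the remaining unit vectors form a compact subset of $\{u_n<0\}$, and $n+1$ more points guard them. By Lemma 2, we have a certificate of size at most
$$2(n+1)+\sum_{k=1}^n(k+1)=\tfrac12(n^2+7n+4).$$

For general $V$, the gradients at points of differentiability positively span $\mathbb R^n$, since otherwise $V$ would be nonincreasing in some direction. By Steinitz's theorem, a positively spanning set contains a positively spanning subset of size at most $2n$. Let $z_i$ be the corresponding points. For some $\eta>0$, the sets $\{u:|u|=1,\ \nabla V(z_i)\cdot u\ge\eta\}$ cover the sphere. Enclose the $z_i$ in the interior of a simplex and apply Lemma A.1 to each of these sets. □

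For Theorems 2 and 4, assume (2) and write
$$p_i=\nabla V(x_i),\qquad D_{ij}=V(x_i)-V(x_j)-p_j\cdot(x_i-x_j).$$
The standard inequalities for strongly convex and for smooth convex functions [Nesterov (2004), Section 2.1] give
$$D_{ij}\ge\tfrac12|x_i-x_j|^2,\qquad D_{ij}\ge\frac{|p_i-p_j|^2}{2\kappa}. \tag{3}$$
Given positive numbers $\rho=(\rho_1,\dots,\rho_m)$, call a subspace $G$ *$\rho$-admissible* if $|\Pi_Gp_i|\le2\rho_i$ for all $i$. Put $\lambda=\log(2m)$. The next lemma produces a finite-difference rule at one of the points.

LEMMA A.2. *Suppose that* (1) *fails, and fix $\rho$ and $\delta\in(0,1)$. There is an index $j$ with the following property. Every $\rho$-admissible subspace $G$ contains a subspace $G'$, of codimension at most $\delta n+4\lambda$ in $G$, for which there are vectors $b_i\in G'$ satisfying*
$$\sum_i(x_i-x_j)b_i^{\mathsf T}=\Pi_{G'},\qquad \sum_iD_{ij}|b_i|\le24\,\delta^{-1/2}\lambda\rho_j. \tag{4}$$
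*In particular, if $r$ is the least distance between points of $S$, then*
$$\dim G'\le48\,\delta^{-1/2}\lambda\rho_j/r. \tag{5}$$

PROOF. We begin with the determinant maximization that underlies John's ellipsoid. Let $\Sigma$ maximize $\det\Sigma$ among symmetric matrices with $0\preceq\Sigma\preceq I$ and $p_i^{\mathsf T}\Sigma p_i\le4\rho_i^2$ for all $i$. Then $\Sigma$ is positive definite. If $G$ is admissible, $\Pi_G$ satisfies the same constraints, so differentiating $\log\det$ from $\Sigma$ towards $\Pi_G$ gives
$$\operatorname{tr}(\Sigma^{-1}\Pi_G)\le n. \tag{6}$$

Since (1) fails, each $u\ne0$ has an index $j$ such that $g\cdot u>0$ throughout
$$C_j=p_j+\{v:v\cdot(x_i-x_j)\le D_{ij}\text{ for all }i\}.$$
By linear programming duality, there are then $t_i\ge0$, with $t_j=0$, such that
$$-u=\sum_it_i(x_i-x_j),\qquad\sum_it_iD_{ij}\le p_j\cdot u. \tag{7}$$
Taking a basic optimal solution makes the $t_i$ measurable in $u$.

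Let $u=\Sigma^{1/2}\xi$, where $\xi$ is standard normal. For each $j$, the probability that $p_j\cdot u>2\rho_j\sqrt{2\lambda}$ is at most $1/(2m)$. Hence there are a fixed $j$ and an event $\Omega$, of probability at least $1/(2m)=e^{-\lambda}$, on which (7) holds and $p_j\cdot u\le2\rho_j\sqrt{2\lambda}$. This $j$ does not depend on $G$. Define
$$T=\mathbb E(\xi\xi^{\mathsf T}\mid\Omega),\qquad a_i=-\mathbb E(t_i\xi\mid\Omega),$$
so that $\Sigma^{1/2}T=\sum_i(x_i-x_j)a_i^{\mathsf T}$.

We first bound the $a_i$. Choose unit vectors $\theta_i$ with $a_i=|a_i|\theta_i$, and let $Z=\max_i|\xi\cdot\theta_i|$. For $s>0$, Jensen's inequality gives
$$\exp\{s\,\mathbb E(Z\mid\Omega)\}\le e^\lambda\cdot2me^{s^2/2}=e^{2\lambda+s^2/2}.$$
Taking $s=2\sqrt\lambda$ yields $\mathbb E(Z\mid\Omega)\le2\sqrt\lambda$. Therefore
$$\sum_iD_{ij}|a_i|\le\mathbb E\Big(Z\sum_it_iD_{ij}\Bigm|\Omega\Big)\le6\lambda\rho_j. \tag{8}$$

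Next, suppose that $T$ has $k$ eigenvalues below $1/4$, and let $\Pi$ project onto the span of their eigenvectors. Another application of Jensen's inequality gives
$$e^{-3k/8}\le\mathbb E\big(e^{-3|\Pi\xi|^2/2}\mid\Omega\big)\le e^\lambda2^{-k},$$
so $k\le4\lambda$. Let $H$ be the span of the remaining eigenvectors.

Now let $G$ be admissible. By (6), the quadratic form $w^{\mathsf T}\Sigma^{-1}w$ on $G$ has at most $\delta n$ eigenvalues above $1/\delta$. Thus $G$ has a subspace $G'$, of codimension at most $\delta n+4\lambda$, on which
$$|\Sigma^{-1/2}w|\le\delta^{-1/2}|w|\quad\text{and}\quad\Sigma^{-1/2}w\in H.$$
For $w\in G'$, put $\zeta(w)=(T|_H)^{-1}\Sigma^{-1/2}w$. Then $|\zeta(w)|\le4\delta^{-1/2}|w|$ and
$$w=\Sigma^{1/2}T\zeta(w)=\sum_i\{a_i\cdot\zeta(w)\}(x_i-x_j).$$
Let $b_i\in G'$ represent the functional $w\mapsto a_i\cdot\zeta(w)$. Then $|b_i|\le4\delta^{-1/2}|a_i|$, and (4) follows from (8).

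Finally, take traces in (4) and use $|x_i-x_j|\le2D_{ij}/r$, which follows from (3). This gives (5). □

PROOF OF THEOREM 2. Blindness is affinely invariant, so we work in coordinates where (2) holds. Suppose that $m\le(\frac12-\varepsilon)n^2$ and that (1) fails. Fix an integer $L\ge8$ with $(1-1/L)^2(1-4/L)>1-\varepsilon$, and put
$$\delta=L^{-2},\qquad q=\lfloor n/L\rfloor,\qquad s=\delta n+4\lambda.$$
Note that $\lambda\le2\log n$. Since $\kappa\ge1$, taking $c$ small forces $n$ to be large. We may therefore assume that $q\ge2$ and $q>s$.

We measure distances between the points $y_i=(p_i,\sqrt\kappa\,x_i)\in\mathbb R^{2n}$. By (3),
$$|y_i-y_j|^2\le4\kappa D_{ij}. \tag{9}$$

*Step 1: families of disjoint balls.* Let $\nu(\rho)$ be the largest number of pairwise disjoint balls among the closed balls $B(y_i,\rho_i)$. If we select disjoint balls greedily in order of increasing radius, each $y_i$ is within $2\rho_i$ of a selected center. The orthogonal complement of the selected gradients is then $\rho$-admissible. Thus there is always a $\rho$-admissible subspace of dimension at least $n-\nu(\rho)$.

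Start with equal radii exceeding the diameter of $\{y_i\}$, so that $\nu=1$. Repeatedly apply Lemma A.2 and halve the radius with the index that it supplies. Each step increases $\nu$ by 0 or 1.

As long as $\nu<(L-1)q$, there is an admissible subspace of dimension greater than $q$, so the corresponding $G'$ is nonzero. By (5), the radius being halved is then at least a fixed positive number. Only finitely many such steps are possible, and so $\nu$ takes every value up to $(L-1)q$.

For $k=1,\dots,L-1$, let $\rho^{(k)}$ be the radii when $\nu$ first equals $kq$. Let $Z_k$ index $kq$ disjoint balls at that time. A ball which still has its initial radius meets all the others, so every radius indexed by $Z_k$ has been halved at least once.

*Step 2: rules in orthogonal subspaces.* Choose mutually orthogonal subspaces $G_{L-1},\dots,G_1$, in that order, such that $G_k$ has dimension $q$ and is $\rho^{(k)}$-admissible. This is possible because the dimension available for $G_k$ is at least
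$$n-kq-(L-1-k)q\ge q.$$

Call a pair $\alpha=(k,j)$ with $j\in Z_k$ a *node of level $k$*, and write $x_\alpha=x_j$, $y_\alpha=y_j$ and $\rho_\alpha=\rho_j^{(k)}$. There are $M=qL(L-1)/2$ nodes.

Consider the last halving of the $j$th radius before $\rho^{(k)}$ was reached. Just before that halving, the radii were at least $\rho^{(k)}$, so $G_k$ was admissible, and the $j$th radius was $2\rho_\alpha$. Lemma A.2 therefore gives a subspace $G_\alpha\subset G_k$ of dimension at least $q-s$, and vectors $b_{\alpha i}\in G_\alpha$, such that
$$\sum_ib_{\alpha i}(x_i-x_j)^{\mathsf T}=\Pi_{G_\alpha},\qquad\sum_iD_{ij}|b_{\alpha i}|\le48\,\delta^{-1/2}\lambda\rho_\alpha. \tag{10}$$

*Step 3: cutoffs.* Given $\tau\in[\frac14,\frac34]$, call a node $\alpha$ *good* if
$$\big|\,|y_\alpha-y_\beta|-\tau\rho_\beta\big|\ge\delta\rho_\beta\quad\text{for every node }\beta.$$
This inequality can fail only when $y_\alpha\in B(y_\beta,\rho_\beta)$, which holds for at most one $\beta$ of each level. If $\tau$ is uniformly distributed, each such $\beta$ causes failure with probability at most $4\delta$. Hence we may fix $\tau$ so that at least $(1-4/L)M$ nodes are good.

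Discard the other nodes, and let $\chi_\beta(i)$ be the indicator that $|y_i-y_\beta|\le\tau\rho_\beta$.

*Step 4: a rank bound.* Let $\mathcal G$ be the external orthogonal direct sum of the spaces $G_\alpha$ over the good nodes. Define linear maps $\Psi:\mathcal G\to\mathbb R^m$ and $\Lambda:\mathbb R^m\to\mathcal G$ by
$$(\Psi w)_i=\sum_\beta\rho_\beta\,\chi_\beta(i)\,w_\beta\cdot(x_i-x_\beta),\qquad(\Lambda\psi)_\alpha=\frac1{\rho_\alpha}\sum_i(\psi_i-\psi_j)b_{\alpha i},$$
where $\alpha=(k,j)$. The product $\Lambda\Psi$ has rank at most $m$. By (10),
$$(\Lambda\Psi w)_\alpha=\sum_\beta\frac{\rho_\beta}{\rho_\alpha}\chi_\beta(j)\Pi_{G_\alpha}w_\beta+\sum_{i,\beta}\frac{\rho_\beta}{\rho_\alpha}\{\chi_\beta(i)-\chi_\beta(j)\}\{w_\beta\cdot(x_i-x_\beta)\}\,b_{\alpha i}.$$

In the first sum, terms of other levels vanish by orthogonality. Terms of the same level with $\beta\ne\alpha$ vanish because the balls are disjoint. The first sum is therefore $w_\alpha$, and $\Lambda\Psi=I+E$, where $E$ is given by the second sum.

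Suppose that $\chi_\beta(i)\ne\chi_\beta(j)$, and put $d=|y_i-y_j|$. Since $\alpha$ is good, $d\ge\delta\rho_\beta$. One of $y_i,y_j$ lies in $B(y_\beta,\rho_\beta)$, so $|y_i-y_\beta|\le\rho_\beta+d\le2d/\delta$. Using (9), we find that
$$\rho_\beta|x_i-x_\beta|\le\frac{2d^2}{\delta^2\sqrt\kappa}\le8\,\delta^{-2}\sqrt\kappa\,D_{ij}.$$

For fixed $\alpha$ and $i$, at most $2L$ nodes $\beta$ contribute. Each triple $(\alpha,i,\beta)$ contributes a map of rank at most one. Thus, by (10), the nuclear norm of $E$ (the sum of its singular values) satisfies
$$\|E\|_*\le M\cdot2L\cdot8\delta^{-2}\sqrt\kappa\cdot48\delta^{-1/2}\lambda=768\,L^6M\sqrt\kappa\,\lambda.$$

On the kernel of $I+E$ we have $E=-I$, so this kernel has dimension at most $\|E\|_*$. Consequently,
$$m\ge\dim\mathcal G-\|E\|_*\ge(1-4/L)M(q-s)-768\,L^6M\sqrt\kappa\,\lambda.$$
The first term is $\frac12n^2\{(1-1/L)^2(1-4/L)+o(1)\}$, which exceeds $\frac12(1-\varepsilon)n^2$ for large $n$. The second is at most $768L^7cn^2$. For small $c$, we obtain $m>(\frac12-\varepsilon)n^2$, a contradiction. Thus (1) holds and $S$ is blind. □

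PROOF OF THEOREM 3. (i) Let $|S|\le2n+1$. If $S$ lies in a hyperplane with normal $u$, projecting subgradients of $V$ onto $u^\perp$ gives (1).

Otherwise, the maximal regions on which $\ell$ is affine tile $\operatorname{conv}S$. Each is an $n$-dimensional polytope with vertices in $S$, and its slope belongs to $C_j$ for every $x_j$ that it contains. Any $n$ vectors lie in a closed half-space through the origin. It is therefore enough to cover $S$ by $n$ of these regions.

If one region contains at least $n+2$ points of $S$, or two together contain at least $n+3$, we may add one region for each remaining point. If neither occurs, every region is a simplex and any two share $n$ vertices. A single region covers $S$ if there are no others, so take two, with common facet $F$. A third region with a vertex outside both would also have $F$ as a facet, and would overlap one of them. Hence the two regions cover $S$.

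For the example, let $v_0,\dots,v_n$ be the vertices of a simplex $\Delta$ with centroid 0, and let $V$ be its gauge. Fix $t\in(1/n,1/(n-1))$, and let $S$ consist of the $v_i$ and the points $z_i=-tv_i$. Then $V(v_i)=1$ and $V(z_i)=nt>1$.

Any $u\ne0$ can be written as $-\sum_ka_kv_k$ with $\min_ka_k=0$. If $a_i$ is the largest coefficient, then
$$z_i-\frac t{a_i}u=\sum_{k\ne i}\frac{ta_k}{a_i}v_k.$$
The coefficients on the right are nonnegative and sum to at most $t(n-1)<1$. This point is therefore interior to $\Delta$, where $\ell\le1$. Thus $z_i$ guards $u$, and Lemma 2 applies.

(ii) Take
$$V(x)=\tfrac12|x|^2+2n^2\sum_{i=1}^n(|x\cdot e_i|-1)_+^2,$$
which satisfies (2) with $\kappa=4n^2+1$. Let $y$ be uniform on $\{-1,1\}^n$. For a unit vector $w\perp e_i$ we have $\mathbb E(w\cdot y)^4\le3$. The Paley–Zygmund inequality and symmetry then give, for either sign $\epsilon$,
$$\mathbb P(y_i=\epsilon,\ w\cdot y\ge\tfrac12)\ge3/64.$$

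Each such event is the intersection of $\{-1,1\}^n$ with a half-space. By the net theorem of Haussler and Welzl (1987), any finite set in $\mathbb R^n$ has a subset of size $O(n)$ which meets every half-space containing more than $1/32$ of its points. Let $Y$ be such a subset of $\{-1,1\}^n$. Then $\operatorname{conv}Y$ contains, in each facet of the cube, the $(n-1)$-dimensional ball of radius $\frac12$ about the center of that facet.

Put $\eta=1/(2\sqrt n)$, and let $S$ consist of $Y$ and the points $\pm(1+\eta)e_i$. We have $V=n/2$ on $Y$ and $V>n/2$ at the added points. Given $u\ne0$, choose $i$ maximizing $|u_i|$, and let $z=(1+\eta)\operatorname{sign}(u_i)e_i$. The point $z-\eta u/|u_i|$ lies in a facet, at distance at most $\eta\sqrt{n-1}<\frac12$ from its center. It is interior to the hull of the corresponding ball and $\pm z$, and $\ell\le n/2$ there. Hence $z$ guards $u$. □

PROOF OF THEOREM 4. Given the past, each new point of $S$ has density at most $(2\pi\sigma^2)^{-n/2}$. This is immediate in case (b). In case (a), it holds because each univariate conditional density is at most $\sqrt{\kappa/2\pi}$, by (2).

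A ball of radius $r_0=\sigma\sqrt n/5$ has volume at most $(2\pi er_0^2/n)^{n/2}$. Hence any given pair of points is within distance $r_0$ with probability at most $(e/25)^{n/2}\le e^{-n}$.

Next, let $X\sim\mu_V$. Exponentiating and integrating the inequality $V(x-a)\le V(x)-a\cdot\nabla V(x)+\kappa|a|^2/2$ gives
$$\mathbb Ee^{a\cdot\nabla V(X)}\le e^{\kappa|a|^2/2}.$$
Averaging over $a\sim N(0,I/(2\kappa))$ yields $\mathbb E\exp\{|\nabla V(X)|^2/(4\kappa)\}\le2^{n/2}$, and so
$$\mathbb P\big(|\nabla V(X)|>3\sqrt{\kappa n}\big)\le e^{-n}.$$
In the same way, a Metropolis increment has length greater than $3\sigma\sqrt n$ with probability at most $e^{-n}$.

Since $\kappa\sigma\le\sqrt\kappa$, it follows that the points are $r_0$-separated and all $|p_i|\le6\sqrt{\kappa n}$, except on an event of probability at most
$$(m^2/2+2m)e^{-n}\le e^{-n/2}.$$

Suppose that these bounds hold but (1) fails. Apply Lemma A.2 with $\delta=\frac14$, all $\rho_i=3\sqrt{\kappa n}$ and $G=\mathbb R^n$. As $\lambda\le n/3000$, we have $\dim G'\ge n/2$. Then (5) gives $n/2\le1440\lambda\sqrt\kappa/\sigma$, contrary to the hypothesis. □

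PROOF OF THEOREM 5. Work in the stated coordinates and normalize $e^{-V}$ to have integral 1. Write $A_k$ for the area of the unit sphere in $\mathbb R^k$. Let $t_0$ maximize $t^ne^{-\varphi(t)}$, with maximum value $K$. Then
$$K\le n/A_n,\qquad\varphi(t)\ge\varphi(t_0)+n(t/t_0-1). \tag{11}$$
The first inequality holds because the ball of radius $t_0$ has mass at most 1. The second holds because $n/t_0$ is a subgradient of $\varphi$ at $t_0$.

(i) Fix a unit vector $u$ and condition on one draw $z$. Write $z=z_1u+z_2\omega$, where $\omega\perp u$ is a unit vector. Almost surely $z_1\ne0$ and we may take $z_2>0$. We seek a compatible slope at $z$ which is a multiple of $\omega$.

Associate with each point $y$ the pair $(s,v)=(y\cdot\omega,V(y))$. The distance from $y$ to the line $\mathbb R\omega$ is
$$b(s,v)=\{\varphi^{-1}(v)^2-s^2\}^{1/2}.$$
This function is concave on its domain, since $\varphi^{-1}$ is concave. Put $\eta=K(|z_1|/|z|)^n$. Then
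$$Q=\{(s,v):e^{-v}b(s,v)^n>\eta\}$$
is convex. It contains no point $(z_2,v)$ with $v\le V(z)$. Indeed, for such a point in the domain of $b$, the number $t=\varphi^{-1}(v)$ is at most $|z|$, and so
$$e^{-v}b^n=t^ne^{-\varphi(t)}(1-z_2^2/t^2)^{n/2}\le\eta.$$

Suppose that the pairs associated with all the other draws lie in $Q$. The lower boundary of their convex hull, extended by $+\infty$, is a closed convex function of $s$ whose value at $z_2$ exceeds $V(z)$. It has an affine minorant which is at least $V(z)$ at $z_2$. If this minorant has slope $\gamma$, then $\gamma\omega$ is a compatible slope at $z$, and it is orthogonal to $u$.

By Markov's inequality and (11), the probability that another given draw falls outside $Q$ is at most
$$\begin{aligned}\eta^{1-2/n}\int e^{-2V/n}b^{2-n}\,dy&=\eta^{1-2/n}\,\pi A_{n-1}\int_0^\infty te^{-2\varphi(t)/n}\,dt\\&\le\frac{\pi e^2}4KA_{n-1}\Big(\frac{|z_1|}{|z|}\Big)^{n-2}\\&\le\frac52n^{3/2}\Big(\frac{|z_1|}{|z|}\Big)^{n-2},\end{aligned}$$
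where we have used $A_{n-1}/A_n\le\sqrt{n/2\pi}$. Furthermore,
$$\mathbb E\Big(\frac{|z_1|}{|z|}\Big)^{n-2}=\frac{\int_0^\pi|\cos\theta\sin\theta|^{n-2}\,d\theta}{\int_0^\pi\sin^{n-2}\theta\,d\theta}=2^{-(n-2)}.$$
Summing over ordered pairs of draws shows that (1) fails with probability at most $10n^{3/2}N^22^{-n}$.

(ii) For $X\sim\mu_V$, the variable $\log|X|$ has a log-concave density with mode $\log t_0$. By (11), its density at distance 1 from the mode is at most $e^{-n/e}$ times its maximum. Log-concavity then gives
$$\mathbb P\big(\big|\log(|X|/t_0)\big|>1\big)\le e^{-n/e}\le\tfrac12.$$
Hence some shell $\{R\le|x|\le Re^{1/n}\}$ has probability at least $1/(4n)$. Divide it into disjoint inner and outer shells, each of probability at least $1/(8n)$.

Take a set of at most $(Cn)^n$ directions which comes within angle $1/n$ of every direction. For large $n$, a cap of angular radius $\pi/4-2/n$ has normalized area at least $cn^{-1/2}2^{-n/2}$. Here $c$ and $C$ are absolute constants. Except with probability
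$$2(Cn)^n\exp\big(-cNn^{-3/2}2^{-n/2}/8\big)\to0,$$
each of the two shells therefore contains a draw within angle $\theta=\pi/4-1/n$ of every direction.

On this event, the hull of the draws in the inner shell contains the ball of radius $R\cos\theta$ about the origin. Given a unit vector $u$, choose a draw $z$ in the outer shell within angle $\theta$ of $u$. Since $\tan\theta\le e^{-2/n}$,
$$|z-(z\cdot u)u|\le Re^{1/n}\sin\theta<R\cos\theta.$$
Thus $z-(z\cdot u)u$ is interior to the hull of the inner draws. On that hull $\ell<V(z)$, because $\varphi$ is strictly increasing. Hence $z$ guards $u$, and Lemma 2 completes the proof. □
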